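# Calibrated labels for mixtures of stochastic differential equations: application to inference after clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ independent diffusion processes on a fixed time interval, divided into finitely many hidden classes with unknown drifts. No rule recovers the classes, and the errors of a fitted rule have an unknown law. We construct labels whose errors have a known law. Up to a vanishing total variation distance over the whole sample, each label is the true class with a known probability and is uniform otherwise, independently of the path outside a short window.

The construction uses a fixed number $n+1$ of observations per individual. It labels all but $o(N)$ of the individuals whose observations fall in a given box. On this box, the transition densities must be positive and $\alpha$-Hölder and the bridges of the classes must be separated. Bounds on these quantities and on the number of classes are assumed known. Random effects within the classes are allowed if their size is a negative power of $N$. Distinct ergodic elliptic diffusions with merely locally bounded drifts are covered.

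Without random effects, we deduce $\sqrt N$-consistent estimators of the proportions, on the line and on the torus of any dimension $d$. Each Hölder drift is estimated on the box at its own supervised rate, however rough the others are. For Markov chains on the torus, a variant of the rule has the error exponent of the Bayes rule. For these chains and a fixed number of classes, $\sqrt N$-estimation of the proportions becomes possible when $n$ is of order $d/\alpha$, and not before.

**Key Words:** classification; comparison of experiments; label noise; minimax rate; mixture distribution; stochastic differential equations

## 1 Introduction

Clustering is usually followed by other analyses. The groups are counted, a model is fitted to each of them, and they are compared with external variables. Delattre *et al.* (2016) cluster trajectories through a stochastic differential equation (SDE) whose drift is linear in a random effect with a Gaussian mixture distribution. They assign each individual to its most probable class, and then cross the classes found for chicken growth curves with the genetic lines. As the observation time is fixed, a fraction of the individuals is misclassified whatever the sample size: about 12% in their simulations with poorly separated components. These errors bias the later analyses. If the drift is not of a known form, their law is unknown as well.

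We ask whether this law can be prescribed in advance. We study the model
$$dX_i(t)=b_{Y_i}(X_i(t))\,dt+\sigma(X_i(t))\big(\phi_i(X_i(t))\,dt+dW_i(t)\big),\qquad X_i(0)=x, \tag{1}$$
for $i=1,\dots,N$ and $t\in[0,T]$, in dimension $d$. The pairs $(Y_i,\phi_i)$ are *i.i.d.* and independent of the Wiener processes $W_i$. The class $Y_i\in\{1,\dots,M\}$ is hidden, and $\phi_i$ is a small function-valued random effect, possibly zero. The number $M$, the proportions $\pi_\ell$, the functions $b_\ell,\sigma$ and the law of $\phi_i$ are unknown.

With observed labels, nonparametric classification of diffusion paths is studied by Denis *et al.* (2024) and Ella-Mintsa (2026). Without labels, the classes can be recovered when the information per individual grows, through long trajectories (Kausik *et al.*, 2023; Lee *et al.*, 2026) or through the volatility (Kusano and Uchida, 2026). Short trajectories on finite state spaces are treated under rank conditions by Kasahara and Shimotsu (2009) and Gupta *et al.* (2016).

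The closest results concern measurements that are independent given the class (Allman *et al.*, 2009). There, one measurement can serve as a noisy label for another (Blum and Mitchell, 1998), and the proportions can be estimated at rate $\sqrt N$ (Bonhomme *et al.*, 2016; Gassiat *et al.*, 2018). Grouping such data into cells gives an exact parametric model. This fails for a Markov process, because grouping destroys the Markov property. We shall see that the obstacle is real.

Our results hold under assumptions (H1)–(H3) below, whose constants are supposed known.

1. From a fixed number of observations per individual, we simulate a sample whose true labels have passed through a known symmetric noise (Theorem 1). The observation window is used up. Only the individuals observed inside a given box are labelled, and random effects must be polynomially small in $N$. No smoothness of the drifts is needed. Any procedure designed for noisy labels can then be applied to unlabelled paths.
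2. On the torus and without random effects, calibration can be obtained with the error exponent of the Bayes rule that knows the model (Theorem 2).
3. For Markov chains on the torus, we bound the minimax risk for the proportions from above and below (Theorem 3). Each additional observation of an individual compensates for roughness and for random effects, and a bounded number of observations does not suffice in all dimensions.

The method is as follows. We cut the window into $2r-1$ stretches, which are independent given the class, the random effect and their endpoints. Each stretch casts a signed vote, which would be unbiased if the transition densities were known. If they are known up to $\eta$, a multilinear majority of the votes has bias $O(\eta^r)$. Transition densities are Hölder even for measurable drifts, so $\eta$ can be made a negative power of $N$. For a fixed large $r$, the bias is then $o(1/N)$.

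Several ingredients have precedents. Inverting a confusion matrix is the device of Bolck *et al.* (2004) and Natarajan *et al.* (2013). Error reduction by majority goes back to von Neumann (1956). Insensitivity of higher order to a nuisance parameter is studied by Mackey *et al.* (2018) and Bonhomme *et al.* (2024). Our linear independence argument adapts to bridges the tensor product argument for grouped samples (Vandermeulen and Scott, 2015). One lower bound uses random signs, as in Birgé and Massart (1995) and Robins *et al.* (2009).

Section 2 gives the assumptions and Section 3 the algorithm. Section 4 contains the calibration theorems, and Section 5 their consequences. Section 6 deals with the number of observations. Section 7 discusses limitations, and the Appendix contains the proofs.

## 2 Model, assumptions and notations

The state space $D$ is a product of open intervals, possibly unbounded, or the torus $\mathbb R^d/\mathbb Z^d$. In the first case, $B\subset D$ is a compact box, identified with $[0,1]^d$ by an affine map. In the second case, $B=D$.

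We observe $\xi_{i,j}=X_i(t_j)$ at the times $t_j=t_0+j\Delta$, $j=0,\dots,n$. We denote by $Z_i$ all other data kept for later analysis. The individuals are *i.i.d.*, and we often omit the index $i$.

Fix $K\ge2$, $\alpha\in(0,1]$, $\delta\in(0,1]$ and an integer $\bar M$. Let $\mathcal K$ be the set of functions on $B^2$ with values in $[1/K,K]$ that are $\alpha$-Hölder with constant $K$. For a positive function $p$ on $B^2$, define the midpoint density
$$m_p(y\mid x,z)=\frac{p(x,y)\,p(y,z)}{\int_Bp(x,u)\,p(u,z)\,du},\qquad x,y,z\in B .$$
The theorems use only the following assumptions.

**(H1)** Given $(Y,\phi)$, the sequence $\xi=(\xi_0,\dots,\xi_n)$ is a homogeneous Markov chain. Its transition density $p^*$, restricted to $B^2$, belongs to $\mathcal K$. Its initial density $\nu^*$ satisfies the same bounds and Hölder condition on $B$.

**(H2)** We have $M\le\bar M$ and $\pi_\ell\ge\delta$ for all $\ell$. There are $p_1,\dots,p_M\in\mathcal K$ and $\rho\in[0,1]$ such that
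$$\sup_{B^2}|p^*-p_Y|\le\rho\quad a.s.,\qquad \|m_{p_\ell}-m_{p_k}\|_{L^2(B^3)}\ge\delta\quad(k\ne\ell).$$

**(H3)** Given $(Y,\phi,\xi_0,\xi_n)$, the variable $Z$ is independent of $(\xi_1,\dots,\xi_{n-1})$.

Thus $Z$ may contain the path outside $(t_0,t_n)$. It may also contain covariates, such as a genetic line, that act on the dynamics only through $(Y,\phi)$.

For model (1), we consider two conditions.

**(D1)** The $b_\ell$ are measurable and locally bounded, and $\sigma$ is locally Lipschitz and invertible. The solutions with $\phi=0$ do not leave $D$. Moreover, $\sup_D|\phi|\le\omega\le1$.

**(D2)** Any two drifts differ on a set of positive measure. For $\phi=0$, each class has an invariant probability. This last condition always holds on the torus.

**Proposition 1.** *Assume (D1)–(D2). There is $\alpha=\alpha(d)$ with the following property. Fix $n$ and $t_0\in(0,T)$. For every small enough $\Delta$, there are $B,K,\delta$ and $C$, not depending on $\omega$, such that (H1)–(H3) hold for small $\omega$, with any $\bar M\ge M$, with $\rho=C\omega^{\alpha/(\alpha+d)}$, and with $Z=(X(t),\,t\notin(t_0,t_n))$.*

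Ergodic Ornstein–Uhlenbeck processes and positive ergodic square-root processes are examples. Some condition like (D2) is needed. The equal mixture of Brownian motions with drifts $\pm1$, started at $0$, is the single diffusion with drift $\tanh$ (see Benjamini and Lee, 1997).

We set
$$A=\mathbf 1_{\xi\in B^{n+1}},\qquad O=(Y,\phi,Z,\xi_0,\xi_n,A),\qquad \kappa=\frac{\alpha}{5d}.$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\alpha,K,\delta,\bar M,n)$.

## 3 Algorithm of classification

### 3.1 Signed weights

Fix $L\ge3\bar M$. For a measurable $p:B^2\to[1/K,K]$, the bridge density is
$$\beta_p(x_1,\dots,x_{L-1}\mid x_0,x_L)=\frac{\prod_{j=1}^Lp(x_{j-1},x_j)}{\int_{B^{L-1}}\prod_{j=1}^Lp(x_{j-1},x_j)\,dx_1\cdots dx_{L-1}} .$$
It takes values in $[K^{-2L},K^{2L}]$ and is a Lipschitz function of $p$ for the uniform norm. Given a family $q=(q_1,\dots,q_M)$ of such functions, set
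$$\tilde\pi_\ell=\frac{\beta_{q_\ell}}{\sum_k\beta_{q_k}},\qquad \Gamma_{\ell k}(x_0,x_L)=\int\tilde\pi_\ell\,\beta_{q_k},\qquad g=\Gamma^{-1}\tilde\pi ,$$
where the integral is over the interior points. The $\tilde\pi_\ell$ are posterior probabilities computed from a bridge, and $\Gamma$ is their confusion matrix. For all endpoints,
$$\int g_\ell\,\beta_{q_k}=\mathbf 1_{k=\ell}. \tag{2}$$

**Proposition 2.** *Under (H2), for $q=(p_1,\dots,p_M)$ and all endpoints, the eigenvalues of $\Gamma$ are at least $\lambda_0=\bar M^{-2}K^{-4L}(\delta/K^6)^{4\bar M}$.*

We call $q$ *regular* if these eigenvalues are at least $\lambda_0/2$ for all endpoints. Let
$$\eta(q)=\max_\ell\|\beta_{q_\ell}-\beta_{p_\ell}\|_\infty .$$
Since $\Gamma$ is a Lipschitz function of the bridge densities, there is a constant $\eta_0>0$ such that $q$ is regular whenever $\eta(q)\le\eta_0$.

The $j$-th *stretch* is $(\xi_{(j-1)L},\dots,\xi_{jL})$. Let $g^{(j)}$ be the value of $g$ on it. Introduce the majority polynomial
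$$\Psi_r(u_1,\dots,u_{2r-1})=\sum_{|I|\ge r}\ \prod_{j\in I}u_j\prod_{j\notin I}(1-u_j).$$
The weights of order $r$ are
$$w_\ell=v_\ell+\frac1M\Big(1-\sum_kv_k\Big),\qquad v_\ell=\Psi_r\big(g^{(1)}_\ell,\dots,g^{(2r-1)}_\ell\big). \tag{3}$$
They sum to one. For regular $q$, we have $|g_\ell|\le2/\lambda_0$, and hence $|w_\ell|\le w_{\max}:=3(5/\lambda_0)^{2r-1}$.

**Proposition 3.** *Assume (H1)–(H3), with $n$ a multiple of $L$. Let $q$ be regular, and compute (3) from any $2r-1$ distinct stretches. Let $\mathcal S$ be the $\sigma$-field generated by $O$ and $(\xi_0,\xi_L,\xi_{2L},\dots,\xi_n)$. Then, on $\{A=1\}$,*
$$\big|\mathbb E(w_\ell\mid\mathcal S)-\mathbf 1_{Y=\ell}\big|\le C\,(\eta(q)+\rho)^r .$$

### 3.2 Estimation of the component number and of the transition densities

The first $N_0=\lceil N^{9/10}\rceil$ individuals form a pilot sample. We split it into $J+1$ batches of size $N_1=\lfloor N_0/(J+1)\rfloor$, where $J=\lceil\log_2N\rceil$.

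*Initialization.* Let $\mathcal T$ be the set of families $\theta=(\mu_\ell,q_\ell)_{\ell\le M'}$, with $1\le M'\le\bar M$, such that:

- the $q_\ell\in\mathcal K$ have midpoint densities separated as in (H2);
- the $\mu_\ell:B\to[\delta/K,K]$ are $\alpha$-Hölder with constant $K$.

Set $f_\theta=\sum_\ell\mu_\ell(x_0)\prod_{j=1}^nq_\ell(x_{j-1},x_j)$. From the first batch, compute a histogram $\hat f$ of the density of $\xi$ on $B^{n+1}$. Minimize $\|f_\theta-\hat f\|_\infty$ over a finite subset $\mathcal T_0$ of $\mathcal T$. The grid and $\mathcal T_0$ do not depend on $N$. This gives a number $\hat M$ and a first family $q$.

*Iteration.* Divide $B$ into cubes of side $h=1/\lceil N^{1/(5d)}\rceil$. Each remaining batch is used for one iteration, which has two steps like the EM algorithm.

First, compute with the current $q$ the weight of order $2$ on $(\xi_{i,0},\dots,\xi_{i,3L})$. Call it $U_{i\ell}$, and set $U_{i\ell}=0$ if one of these points is outside $B$. Second, for $x$ in the cube $I$ and $y$ in the cube $I'$, set
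$$q^{\rm new}_\ell(x,y)=\frac{h^{-2d}N_1^{-1}\sum_iU_{i\ell}\,\mathbf 1_{\xi_{i,3L}\in I,\ \xi_{i,3L+1}\in I'}}{h^{-d}N_1^{-1}\sum_iU_{i\ell}\,\mathbf 1_{\xi_{i,3L}\in I}}, \tag{4}$$
truncated to $[1/K,K]$. The last family is denoted by $\hat q$. If a denominator vanishes or a family is not regular, the output is arbitrary.

**Proposition 4.** *Assume (H1)–(H2) and $n\ge3L+1$. For a suitable grid and a suitable $\mathcal T_0$, there is a constant $\rho_0>0$ such that the following holds when $\rho\le\rho_0$. There is an event $\mathcal G$, determined by the pilot sample, with $\mathbb P(\mathcal G)\ge1-C\exp(-N^{1/20})$. On $\mathcal G$, we have $\hat M=M$, the family $\hat q$ is regular and, after renumbering its components,*
$$\eta(\hat q)\le C(\rho+N^{-\kappa}).$$

All statements below refer to this renumbering.

### 3.3 Classification rule

Let $\gamma=1/(1+\bar Mw_{\max})$. For $i>N_0$, set $\tilde Y_i=0$ if $A_i=0$. If $A_i=1$, compute (3) with $\hat q$ and draw
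$$\tilde Y_i=\ell\quad\text{with probability}\quad\gamma\,w_\ell(\xi_i)+\frac{1-\gamma}{\hat M}. \tag{5}$$
By the choice of $\gamma$, these numbers form a probability vector.

## 4 Calibration of the labels

Define ideal labels $Y_i^\circ$ as follows. If $A_i=0$, then $Y_i^\circ=0$. If $A_i=1$, then $Y_i^\circ$ equals $Y_i$ with probability $\gamma$, and is uniform on $\{1,\dots,M\}$ otherwise. These draws are independent of all other variables.

**Theorem 1.** *Let $r\ge3$, $L=3\bar M$ and $n=(2r-1)L$. Assume (H1)–(H3) with $\rho\le\rho_0$. Conditionally on any pilot sample in $\mathcal G$, for $i>N_0$ and on $\{A_i=1\}$,*
$$\Big|\mathbb P(\tilde Y_i=\ell\mid O_i)-\gamma\mathbf 1_{Y_i=\ell}-\frac{1-\gamma}M\Big|\le C(\rho+N^{-\kappa})^r. \tag{6}$$
*Under the same conditioning,*
$$\big\|\mathcal L\big((O_i,\tilde Y_i)_{i>N_0}\big)-\mathcal L\big((O_i,Y^\circ_i)_{i>N_0}\big)\big\|_{TV}\le CN(\rho+N^{-\kappa})^r. \tag{7}$$

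If $\rho\le N^{-\kappa}$, the bound (7) tends to zero for $r>5d/\alpha$. This is achieved with $n\le33\bar Md/\alpha$, whatever the separation $\delta$. If $\rho\le N^{-a}$ for some $a>0$, a larger fixed $r$ suffices. By Proposition 1, in model (1) the window may be arbitrarily short.

Inequality (7) is a comparison of experiments in the sense of Le Cam. Any estimator, test or confidence set built for the sample $(Z_i,Y_i^\circ)$ keeps its distribution, up to (7), when it is applied to $(Z_i,\tilde Y_i)$.

The constant $\gamma$ of Theorem 1 is small. With more observations, the labels can be made accurate as well as calibrated, by a small correction of the posterior probabilities.

Let $n=L^2$, and write $y_j$ for the interior points of the $j$-th stretch. Let $\Lambda_k$ be the product of the densities $\beta_{\hat q_k}$ over the $L$ stretches. Let $\mathbb E_k$ denote integration against $\Lambda_k$, the endpoints being fixed. Set $\Pi_\ell=\Lambda_\ell/\sum_k\Lambda_k$. For $I\subset\{1,\dots,L\}$, let
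$$D^I_{k\ell}=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\,\mathbb E_k\big(\Pi_\ell-\mathbf 1_{k=\ell}\mid y_j,\ j\in I'\big)$$
be the terms of the decomposition of Hoeffding (1948). Let $w^I$ be the weight (3) computed on the first $2r-1$ stretches outside $I$. Define
$$\bar w_\ell=\Pi_\ell-\sum_k\sum_{|I|<r}D^I_{k\ell}\,w^I_k,\qquad \hat\gamma=\Big(1+\hat M\max_\ell\|\bar w_\ell-\Pi_\ell\|_\infty\Big)^{-1}. \tag{8}$$
The number $\hat\gamma$ is computed from the pilot sample. Let $\mathcal R_n$ be the error probability of the Bayes rule that predicts $Y$ from $\xi$ and knows the true model.

**Theorem 2.** *Assume (H1)–(H3) on the torus, with $\rho=0$ and $M\ge2$. Let $r\ge3$, $L\ge3\max(\bar M,r)$ and $n=L^2$. Draw the labels by (5) with $(\bar w,\hat\gamma)$ in place of $(w,\gamma)$. Then (6) and (7) hold with $\hat\gamma$ in place of $\gamma$. Moreover, on $\mathcal G$ and for $N$ large enough, depending on $n$,*
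$$1-\hat\gamma\le e^{C_0\sqrt n}\,\mathcal R_n,\qquad \mathcal R_n\le C_0e^{-n/C_0},$$
*where $C_0$ depends only on $(K,\delta,\bar M,r)$.*

These labels are wrong with probability $(1-\hat\gamma)(1-1/M)+o(1)$ as $N\to\infty$, and no rule based on $\xi$ has error below $\mathcal R_n$. Their error exponent is therefore optimal when $N$, and then $n$, tend to infinity.

## 5 Inference after clustering

In this section, the law of the data is fixed and $\rho=0$. We use the labels of Theorem 1 with $r>5d/\alpha$. For a function $H$ of $(Z,\xi_0,\xi_n)$, set
$$e_{i\ell}=\frac{A_i}\gamma\Big(\mathbf 1_{\tilde Y_i=\ell}-\frac{1-\gamma}{\hat M}\Big),\qquad \hat a_\ell(H)=\frac1{N-N_0}\sum_{i>N_0}e_{i\ell}H_i,\qquad a_\ell(H)=\mathbb E(A\,\mathbf 1_{Y=\ell}\,H).$$
Let $e^\circ_\ell$ be defined in the same way from $Y^\circ$ and $M$. It is bounded and satisfies $\mathbb E(e^\circ_\ell\mid O)=A\mathbf 1_{Y=\ell}$. The central limit theorem and (7) give the following.

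**Corollary 1.** *Under (H1)–(H3), if $\mathbb EH^2<\infty$, then $\sqrt N(\hat a_\ell(H)-a_\ell(H))$ converges in law to $\mathcal N(0,\operatorname{Var}(e^\circ_\ell H))$. The convergence is joint for finitely many pairs $(\ell,H)$. The empirical variance of the $e_{i\ell}H_i$ is consistent.*

On the torus, $A=1$. Corollary 1 then gives confidence intervals of length $O(N^{-1/2})$ for:

- the proportions;
- the table crossing the true classes with a covariate;
- the true error rate of any given classifier based on $Z$.

**Corollary 2.** *Consider model (1) under (D1)–(D2), with $\phi=0$ and $B\ni x$ as in Proposition 1. Suppose that $t_n\le T/3$ and that the paths are also observed continuously on $[t_n,T]$.*

*(i) If $d=1$, each $\pi_\ell$ has a $\sqrt N$-consistent and asymptotically normal estimator, even if $D$ is not compact.*

*(ii) In any dimension, suppose that $b_\ell$ restricted to $B$ belongs to a given Hölder ball of order $s>0$. Then there is an estimator with $\|\hat b_\ell-b_\ell\|_{L^2(B)}=O_P(N^{-s/(2s+d)})$. No smoothness of the other drifts is required.*

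The rate in (ii) is the usual one for labelled paths (see Denis *et al.*, 2021, for $d=1$).

## 6 Number of observations per individual

Theorem 1 needs more observations when $d/\alpha$ is large, and it needs small random effects. We show that neither requirement can be removed under (H1)–(H2).

Let $D$ be the torus, let $M=\bar M\ge2$ be known, and let $\delta\le1/(32M)$. Only the $\xi_i$ are observed. Define
$$\mathcal M_N=\inf_{\hat\pi}\ \sup\ \mathbb E\,\min_\varsigma\max_\ell|\hat\pi_{\varsigma(\ell)}-\pi_\ell| .$$
The supremum is over all laws with $M$ classes satisfying (H1)–(H2), and $\varsigma$ ranges over permutations.

**Theorem 3.** *For $n\ge3$,*
$$\mathcal M_N\ge c\,\big(N^{-1/2}+N^{-3n\alpha/d}+\rho^{2n/M}\big).$$
*For $n\ge15M$,*
$$\mathcal M_N\le C\,\big(N^{-1/2}+N^{-n\alpha/(40Md)}+\rho^{n/(8M)}\big).$$

For $\rho=0$, the parametric rate is attained when $n\ge20Md/\alpha$. It is unattainable when $3\le n<d/(6\alpha)$. The lower bounds are proved in probability. In the latter range, therefore, no rule with a fixed $\gamma>0$ makes the left side of (7) tend to zero uniformly.

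The contrast with conditionally independent measurements is worth noting. For those, the number of measurements needed for $\sqrt N$-estimation depends neither on smoothness nor on dimension.

## 7 Concluding remarks

The classes of short trajectories cannot be recovered. Under (H1)–(H3), and with small random effects, the classification errors can nevertheless be turned into an independent noise of known law. Inference on the true classes then reduces to inference with noisy labels.

The results have several limits.

- They do not cover the Gaussian random effects of fixed variance used by Delattre *et al.* (2016). By Theorem 3, effects of fixed size and arbitrary law prevent consistent estimation from a fixed number of observations.
- The algorithm needs $B,K,\delta,\bar M$ and a suitable $\Delta$. Its constants are far from practical values, and we report no numerical study.
- The exponents of Theorem 3 agree only up to constant factors, of order $M$ for the second term.
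- The lower bounds concern Markov chains. We do not prove them for chains sampled from (1).

## 8 Appendix

### 8.1 Proof of Proposition 1

Under (D1), equation (1) has a unique weak solution given $(Y,\phi)$, and this solution is strong Markov. This gives (H3).

*Regularity.* The backward and forward equations can be written in divergence form, with locally bounded lower order coefficients. We use the Harnack and Hölder estimates of Aronson and Serrin (1967) and the lower bounds of Aronson (1968), in the following form.

> For a compact box $B\subset D$, or for the torus, and for $0<t'\le t\le T$, the transition density at time $t$ is bounded above, bounded away from zero and $\alpha$-Hölder on $B^2$. The constants depend only on $B,t',T$ and on the bounds and ellipticity of the coefficients near $B$.

The exponent $\alpha$ may be taken to depend on $d$ only. Indeed, on small cylinders, a linear change of variables and a scaling bring the diffusion matrix between $I_d/2$ and $2I_d$, and make the lower order coefficients smaller than one. Taking $B\ni x$ gives (H1), uniformly in $\phi$.

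Let $p_\ell$ be the transition density of class $\ell$ at time $\Delta$ when $\phi=0$. Girsanov's theorem and Pinsker's inequality give $\int|p^*(u,y)-p_Y(u,y)|\,dy\le\omega\sqrt\Delta$ for every $u$. A function on $B$ with bounded $\alpha$-Hölder norm and $L^1$ norm $\epsilon$ has supremum $O(\epsilon^{\alpha/(\alpha+d)})$. This gives the value of $\rho$.

*Separation.* Fix $k\ne\ell$. Suppose that $p_\ell=p_k$ along a sequence $\Delta\to0$. By the semigroup property and the continuity of paths, the two processes have the same law. Their semimartingale decompositions then coincide, so $b_\ell=b_k$ almost everywhere, since the densities are positive. This contradicts (D2). Hence $p_\ell\ne p_k$ for all small $\Delta$.

Fix such a $\Delta$ and let $R=p_\ell/p_k$. The two midpoint densities agree on $B^3$ if and only if $R(u,y)R(y,z)$ does not depend on $y$, for $u,y,z\in B$. If this fails for one box, it fails for all larger boxes.

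Suppose that it holds for every box. Fix $y_0$ and set $\psi=R(\cdot,y_0)$ and $\lambda=R(y_0,y_0)$. Then $R(u,y)=\lambda\psi(u)/\psi(y)$ on $D^2$. For the transition operators, this gives
$$P_\ell\psi=\lambda\psi,\qquad P_k(1/\psi)=\lambda^{-1}/\psi .$$
By symmetry, we may assume $\lambda\le1$. Let $V=\psi/(1+\psi)$. If $\psi$ is not constant, the strict Jensen inequality gives $P_\ell V<V$ everywhere. This is impossible, as we see by integrating against the invariant probability. So $\psi$ is constant, $\lambda=1$ and $p_\ell=p_k$, a contradiction. Thus (H2) holds for a large enough box and some $\delta>0$. □

### 8.2 Proof of Proposition 2

For $p,p'\in\mathcal K$, let $F_{p,p'}(x,y,z)=m_p(y\mid x,z)/m_{p'}(y\mid x,z)-1$. Since $K^{-4}\le m_p\le K^4$, we have $|F_{p,p'}|\le K^8$ and
$$\int F_{p,p'}\,m_{p'}\,dy=0,\qquad \int F_{p,p'}\,m_p\,dy=\int\frac{(m_p-m_{p'})^2}{m_{p'}}\,dy\ge K^{-4}\int(m_p-m_{p'})^2\,dy. \tag{9}$$
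Fix $\ell$, enumerate the other classes as $k_1,\dots,k_{M-1}$, and set
$$S=\prod_{j=1}^{M-1}F_{p_\ell,p_{k_j}}(x_{3j-2},x_{3j-1},x_{3j}). \tag{10}$$
The triples are disjoint and consist of interior points. Under $\beta_{p_k}$, the middle points $x_{3j-1}$ are independent given all other points, with densities $m_{p_k}$. By (9), $\int S\beta_{p_k}=0$ for $k\ne\ell$. The joint density of the other interior points is at least $K^{-2L}$, so
$$\int S\beta_{p_\ell}\ge K^{-2L}(K^{-4}\delta^2)^{M-1}.$$

The matrix $\Gamma$ is symmetric, and $u'\Gamma u=\int(\sum_ku_k\beta_{p_k})^2/\sum_k\beta_{p_k}$ for $u\in\mathbb R^M$. The Cauchy–Schwarz inequality gives
$$|u_\ell|\,K^{-2L}(K^{-4}\delta^2)^{M-1}\le K^{8(M-1)}\int\Big|\sum_ku_k\beta_{p_k}\Big|\le K^{8(M-1)}\sqrt{M\,u'\Gamma u}.$$
It remains to square and to sum over $\ell$. □

### 8.3 Proof of Proposition 3

Given $(Y,\phi)$, the density of $\xi$ on $B^{n+1}$ is $\nu^*(x_0)\prod_jp^*(x_{j-1},x_j)$. Together with (H3), this shows that, given $\mathcal S$ and on $\{A=1\}$, the interiors of the stretches are independent with densities $\beta_{p^*}$. Moreover,
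$$\|\beta_{p^*}-\beta_{q_Y}\|_\infty\le C(\eta(q)+\rho). \tag{11}$$
Let $u_j=\mathbb E(g_\ell^{(j)}\mid\mathcal S)$. By (2) and (11), $|u_j-\mathbf 1_{Y=\ell}|\le C(\eta(q)+\rho)$. As $\Psi_r$ is affine in each variable, $\mathbb E(v_\ell\mid\mathcal S)=\Psi_r(u)$.

Each term of $\Psi_r(u)$ contains at least $r$ factors $u_j$, and its other factors are bounded. This proves the bound for $v_\ell$ when $Y\ne\ell$. When $Y=\ell$, use $1-\Psi_r(u)=\Psi_r(1-u_1,\dots,1-u_{2r-1})$. The bound for $w_\ell$ follows from (3). □

### 8.4 Proof of Proposition 4

We may assume that $N$ is large, since otherwise $\mathcal G=\emptyset$ is allowed.

*Identifiability.* Let $\theta,\theta'\in\mathcal T$ satisfy $f_\theta=f_{\theta'}$. Suppose that the midpoint density of a kernel $q_\ell$ of $\theta$ differs from all those of $\theta'$. Form the product (10) with one factor $F_{q_\ell,q}$ for each other kernel $q$ of $\theta$ and for each kernel of $\theta'$. This is possible because $3(2\bar M-1)\le n$. By (9), $\int Sf_\theta>0=\int Sf_{\theta'}$, a contradiction.

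By symmetry, $\theta$ and $\theta'$ have the same set of midpoint densities, and hence the same number of components. Two kernels with equal midpoint densities have equal bridge densities. Indeed, the ratio of the latter depends on none of the interior points.

*Initialization.* Let $\eta_1>0$ be a constant, to be chosen below. By the Arzelà–Ascoli theorem, $\mathcal T$ is a finite union of compact sets for the uniform norm. The maps $\theta\mapsto f_\theta$ and $q\mapsto\beta_q$ are continuous. So there is $\tau>0$ with the following property: if $\|f_\theta-f_{\theta'}\|_\infty\le3\tau$, then the numbers of components agree and, after renumbering, the bridge densities are within $\eta_1$.

Choose $\mathcal T_0$ so that the corresponding functions form a $\tau$-net of $\{f_\theta,\ \theta\in\mathcal T\}$. Let $\theta_0=(\mathbb E(\nu^*\mathbf 1_{Y=\ell}),p_\ell)_{\ell\le M}$, which belongs to $\mathcal T$. The density $f$ of $\xi$ on $B^{n+1}$ has bounded Hölder norm, and $\|f-f_{\theta_0}\|_\infty\le C\rho\le\tau/2$ for $\rho_0$ small.

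With a fine enough fixed grid, Hoeffding's inequality gives $\|\hat f-f\|_\infty\le\tau/2$ outside an event of probability $Ce^{-cN_1}$. The minimizer is then within $2\tau$ of $\hat f$, and so within $3\tau$ of $f_{\theta_0}$. Thus $\hat M=M$ and $\eta(q)\le\eta_1$.

*Iteration.* Condition on the previous batches, and suppose that $\eta=\eta(q)\le\eta_0$. Let $E$ be the event that $\xi_0,\dots,\xi_{3L}$ all belong to $B$. Set
$$d_I=h^{-d}\,\mathbb P(Y=\ell,\ E,\ \xi_{3L}\in I)\in[\delta K^{-3L-1},K].$$
Apply Proposition 3 with $r=2$, with $3L$ in place of $n$, and with $Z=\xi_{3L+1}$. The denominator and the numerator of (4) have expectations
$$d_I+O\big((\eta+\rho)^2\big)\qquad\text{and}\qquad d_I\,p_\ell(x,y)+O\big((\eta+\rho)^2+\rho+h^\alpha\big).$$
Each is an average of $N_1$ independent variables whose modulus and variance are at most $Ch^{-2d}$. By Bernstein's inequality, a deviation larger than $h^\alpha$ has probability at most
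$$2\exp(-cN_1h^{2d+2\alpha})\le2\exp(-cN^{1/10}/\log N).$$
Take a union bound over cubes, classes and iterations. Together with the initialization, this defines $\mathcal G$.

On $\mathcal G$, if $\eta$ and $\rho$ are below a constant $\eta_0'\le\eta_0$, the denominators are bounded away from zero. Since $h^\alpha\le N^{-\kappa}$, we obtain
$$\eta(q^{\rm new})\le C\max_\ell\|q_\ell^{\rm new}-p_\ell\|_\infty\le C_1(\eta^2+\rho+N^{-\kappa}).$$
Choose $\eta_1=\min(\eta_0',1/(2C_1))$. For $\rho_0$ small and $N$ large, $C_1(\rho+N^{-\kappa})\le\eta_1/2$. By induction, all iterates satisfy $\eta\le\eta_1$, and
$$\eta(\hat q)\le2^{-J}\eta_1+2C_1(\rho+N^{-\kappa}).$$
As $2^{-J}\le1/N$, the proof is complete. □

### 8.5 Proof of Theorem 1

Since $n\ge5L$, Proposition 4 applies. Fix a pilot sample in $\mathcal G$. On $\{A_i=1\}$,
$$\mathbb P(\tilde Y_i=\ell\mid O_i)=\gamma\,\mathbb E(w_\ell(\xi_i)\mid O_i)+\frac{1-\gamma}M .$$
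Propositions 3 and 4 give (6).

The pairs $(O_i,\tilde Y_i)$ and $(O_i,Y_i^\circ)$ have the same first marginal, and both labels vanish when $A_i=0$. By (6), their laws are within $C(\rho+N^{-\kappa})^r$ in total variation. The individuals are independent given the pilot sample, so summing over $i$ gives (7). □

### 8.6 Proof of Theorem 2

Since $L^2\ge3L+1$, Proposition 4 applies. Since $L\ge3r$, the weights $w^I$ are defined for $|I|<r$. We have $\sum_\ell D^I_{k\ell}=0$, so $\sum_\ell\bar w_\ell=1$. As $\Pi_\ell\ge0$, the choice of $\hat\gamma$ makes (5) a probability vector.

*Calibration.* Fix a pilot sample in $\mathcal G$, condition on $\mathcal S$, and suppose that $Y=k$. We have $\Pi_\ell-\mathbf 1_{k=\ell}=\sum_ID^I_{k\ell}$. The term $D^I_{k\ell}$ depends only on $(y_j)_{j\in I}$, and it integrates to zero in each of these variables against $\beta_{\hat q_k}$. By (11),
$$\mathbb E(D^I_{k\ell}\mid\mathcal S)=\int D^I_{k\ell}\prod_{j\in I}(\beta_{p^*}-\beta_{\hat q_k})(y_j)\,dy_j=O(N^{-\kappa|I|}).$$
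Therefore
$$\mathbb E(\Pi_\ell\mid\mathcal S)=\mathbf 1_{k=\ell}+\sum_{|I|<r}\mathbb E(D^I_{k\ell}\mid\mathcal S)+O(N^{-\kappa r}).$$
For any $k'$, the variables $D^I_{k'\ell}$ and $w^I_{k'}$ use different stretches, so they are independent given $\mathcal S$. By Proposition 3,
$$\mathbb E(D^I_{k'\ell}\,w^I_{k'}\mid\mathcal S)=\mathbf 1_{k'=k}\,\mathbb E(D^I_{k\ell}\mid\mathcal S)+O(N^{-\kappa r}).$$
Subtracting gives $\mathbb E(\bar w_\ell\mid\mathcal S)=\mathbf 1_{Y=\ell}+O(N^{-\kappa r})$. Then (6) and (7) follow as in Section 8.5.

*Size of the correction.* Let $\mathcal E(\hat q)$ be the supremum of $\int\min(\Lambda_k,\Lambda_\ell)$ over $k\ne\ell$ and over the endpoints of all stretches. For $k\ne\ell$, we have $\mathbb E_k\Pi_\ell\le\mathcal E(\hat q)$.

Changing one $y_j$ multiplies $\Pi_\ell$ by at most $K^{8L}$. Hence any conditional expectation of $\Pi_\ell$ under $\mathbb E_k$, given fewer than $r$ of the $y_j$, is at most $K^{8Lr}\mathcal E(\hat q)$. Using also $1-\Pi_k=\sum_{\ell\ne k}\Pi_\ell$, we get
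$$|D^I_{k\ell}|\le2^rMK^{8Lr}\,\mathcal E(\hat q)\qquad\text{for all }k,\ell\text{ and }|I|<r .$$
There are at most $L^r$ such sets $I$, and $\log w_{\max}=O(L)$. Thus $1-\hat\gamma\le e^{C'L}\mathcal E(\hat q)$, where $C'$ depends only on $(K,\delta,\bar M,r)$.

*Comparison with the Bayes risk.* Bridge densities are bounded below. So $\mathcal E(\hat q)\le2\mathcal E(p)$ for large $N$, where $\mathcal E(p)$ is defined with the true kernels.

In each class, the density of $(\xi_0,\xi_L,\dots,\xi_n)$ is at least $K^{-L-1}$. Changing these endpoints multiplies each of the $L$ bridge densities by at most $K^8$. Let $f_k$ be the density of $\xi$ in class $k$. Then
$$\mathcal R_n\ge\delta\max_{k\ne\ell}\int\min(f_k,f_\ell)\ge\delta K^{-9L-1}\,\mathcal E(p).$$
As $L=\sqrt n$, the first inequality of the theorem follows.

For the second, consider the bounded variables $F_{p_\ell,p_k}(\xi_{3j-2},\xi_{3j-1},\xi_{3j})$, $1\le j\le n/3$. By (9), their conditional means given $\xi_0,\dots,\xi_{3j-3}$ are zero in class $k$ and at least $K^{-6}\delta^2$ in class $\ell$. By Azuma's inequality, their average gives a test between $k$ and $\ell$ whose errors are exponentially small in $n$. Selecting a class that wins all its tests gives the bound on $\mathcal R_n$. □

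### 8.7 Proof of Corollary 2

Here the constants may depend on the model.

(i) Let $\tau=\inf\{t\ge t_n:X(t)=x\}$, and set
$$H_1=\mathbf 1_{\tau\le2T/3},\qquad H_2=H_1\prod_{j=0}^n\mathbf 1_{X(\tau+t_j)\in B}.$$
Both are functions of the path on $[t_n,T]$. Let $s_\ell=\mathbb P(A=1\mid Y=\ell)>0$. Then $a_\ell(1)=\pi_\ell s_\ell$. The strong Markov property at $\tau$ gives $a_\ell(H_2)=a_\ell(H_1)s_\ell$. Since paths are continuous and transition densities are positive, $a_\ell(H_1)>0$. Hence
$$\pi_\ell=a_\ell(1)\,a_\ell(H_1)/a_\ell(H_2).$$
We conclude by Corollary 1 and the delta method.

(ii) By (7), we may work with the ideal labels. We treat each coordinate of the drift separately, without changing notation. Divide $B$ into cubes of side $h\asymp N^{-1/(2s+d)}$.

On a cube $I$, let $\psi$ be the vector of $L^2(I)$-orthonormal polynomials of degree less than $s$, extended by zero. Then $|\psi|\le Ch^{-d/2}$. Let $\hat G$ and $\hat v$ be the averages over $i>N_0$ of
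$$e^\circ_{i\ell}\int_{T/2}^T\psi\psi'(X_i(t))\,dt\qquad\text{and}\qquad e^\circ_{i\ell}\int_{T/2}^T\psi(X_i(t))\,dX_i(t).$$
On $I$, set $\hat b_\ell=\psi'\hat G^{-1}\hat v$, truncated at the given bound for $|b_\ell|$. Set $\hat b_\ell=0$ if $\hat G$ is singular.

For $t\ge T/2$, the density of $X(t)$ is bounded above on $B$. Its density on the event $\{Y=\ell,A=1\}$ is bounded below on $B$. Therefore the eigenvalues of $\mathbb E\hat G$ are at least some $c_1>0$, and $\mathbb E\|\hat G-\mathbb E\hat G\|^2\le C/(Nh^d)$.

Choose $u$ with $|b_\ell-\psi'u|\le Ch^s$ on $I$. The variable $A\mathbf 1_{Y=\ell}$ is measurable at time $T/2$, so the martingale part has mean zero. The expectation of $\hat v-\hat Gu$ is thus
$$\mathbb E\Big(A\mathbf 1_{Y=\ell}\int_{T/2}^T\big[\psi\,(b_\ell-\psi'u)\big](X(t))\,dt\Big)=O(h^{s+d/2}).$$
Its variance is $O(1/N)$, because $\sigma$ and all the drifts are bounded on $B$.

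If $\|\hat G-\mathbb E\hat G\|\le c_1/2$, the squared $L^2(I)$ error is at most $C|\hat v-\hat Gu|^2+Ch^{2s+d}$. Otherwise it is at most $Ch^d$, and this case has probability at most $C/(Nh^d)$. Summing over the $h^{-d}$ cubes bounds the mean squared error by $C(h^{2s}+1/(Nh^d))$. □

### 8.8 Proof of Theorem 3

*Upper bound.* The bound is trivial if $\rho>\rho_0$. Otherwise, let $r$ be the largest integer with $3M(2r-1)\le n$, and discard the extra observations. Then $r\ge3$ and $r>(n-3M)/(6M)\ge n/(8M)$.

Use the estimator $\hat a_\ell(1)$, truncated to $[0,1]$. On $\mathcal G$, its conditional variance is $O(1/N)$. By (6), its conditional bias is $O((\rho+N^{-\kappa})^r)$. The complement of $\mathcal G$ is negligible. This gives the upper bound.

*The reference law.* For $0\le u\le1/8$, let $\varphi_u(y)=1+u\cos(2\pi y_1)$. Its $\alpha$-Hölder constant is at most one. Set $u_\ell=\ell/(16M)$ and $f_\ell=\varphi_{u_\ell}$.

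Under the reference law, the proportions equal $1/M$, and in class $\ell$ the $\xi_j$ are *i.i.d.* with density $f_\ell$. The midpoint densities are the $f_\ell$. Their mutual distances are at least $1/(16\sqrt2M)>\delta$.

We use Le Cam's method. Suppose that a sample law with uniform proportions is within total variation $1/2$ of an average of admissible sample laws, each having a proportion at distance at least $\vartheta$ from $1/M$. Then every estimator has error at least $\vartheta/2$ with probability at least $1/4$ under one of these laws.

*First term.* Change two proportions by $\pm cN^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$, even if the labels are observed. So $\mathcal M_N\ge cN^{-1/2}$.

*Second term.* We store a memory of the past in the fine position of the chain, so that part of class 1 imitates class 2.

Let $\psi$ be a Lipschitz function supported in $[-1,2]^d$, equal to one on $[0,1]^d$, and with integral zero. Let $1/h\ge4$ be an integer. For $v\in\{1,\dots,1/h\}^d$, let $\psi_v$ be the periodic version of $\psi(\cdot/h-v)$. Then $1\le\sum_v\psi_v^2\le C$. With independent uniform signs $s=(s_{jv})$, $1\le j\le n$, set
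$$\zeta_j=\sum_vs_{jv}\psi_v,\qquad \chi_j=\frac{f_2\,\zeta_j}{\sum_v\psi_v^2}.$$
For every choice of signs, $\int\zeta_j=0$. Averaging over the signs gives, at every point,
$$\mathbb E_s\zeta_j=\mathbb E_s\chi_j=0,\qquad \mathbb E_s(\zeta_j\chi_k)=\mathbf 1_{j=k}\,f_2. \tag{12}$$

Let $\epsilon=ch^\alpha$ and $\lambda=\epsilon^{n+1}$. Give class 1 the initial density and the transition density
$$\nu_s=f_1+\lambda(f_2-f_1)+\epsilon\zeta_1,$$
$$p_s(x,y)=f_1(y)+\sum_{j=1}^n\epsilon^{n+1-j}\chi_j(x)\,(f_2-f_1)(y)+\epsilon\sum_{j=1}^{n-1}\chi_j(x)\,\zeta_{j+1}(y).$$
Both integrate to one. The perturbations have supremum $O(\epsilon)$ and Lipschitz constant $O(\epsilon/h)$, hence Hölder constant $O(\epsilon h^{-\alpha})$. Set $\pi_1=1/(M(1-\lambda))$ and $\pi_2=1/M-\lambda\pi_1$, and leave the rest unchanged. For small $c$, (H1)–(H2) hold for every $s$, without random effects.

Suppose that the points $x_0,\dots,x_n$ are at mutual distances larger than $3\sqrt d\,h$. They then involve disjoint sets of signs. Expand $\nu_s(x_0)\prod_jp_s(x_{j-1},x_j)$ and average. By (12), a term survives only if each point carries either no random factor or a matching pair $\zeta_j\chi_j$.

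One such term is $(f_1+\lambda(f_2-f_1))\otimes f_1^{\otimes n}$. Every other one starts with $\epsilon\zeta_1$, makes $k-1$ transitions through the last sum in $p_s$, makes one transition through the first sum, and continues with $f_1$. Here $1\le k\le n$, and the coefficient is $\epsilon\cdot\epsilon^{k-1}\cdot\epsilon^{n+1-k}=\lambda$. The average is therefore
$$f_1^{\otimes(n+1)}+\lambda\sum_{k=0}^nf_2^{\otimes k}\otimes(f_2-f_1)\otimes f_1^{\otimes(n-k)}=(1-\lambda)f_1^{\otimes(n+1)}+\lambda f_2^{\otimes(n+1)}.$$

Now suppose that all $N(n+1)$ observed points are separated in this way. The average over signs then factorizes over individuals. By the choice of $\pi_1$ and $\pi_2$, the averaged density of the sample equals the reference density on this set. The total variation distance is thus at most the reference probability of the complement, which is $O(N^2h^d)$.

Take $h\asymp N^{-2/d}$, small enough for this distance to be at most $1/2$. Since $\pi_1-1/M\ge\lambda/M$,
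$$\mathcal M_N\ge cN^{-2\alpha(n+1)/d}\ge cN^{-3n\alpha/d}.$$

*Third term.* Let $\rho>0$ and $k=\lceil(n+3)/M\rceil-1$, so that $k\le2n/M$. Consider the $M(k+1)$ nodes
$$z_{\ell j}=u_\ell+\frac{j\rho}{32M(k+1)},\qquad 1\le\ell\le M,\quad 0\le j\le k .$$
The random effect is a node $z_{\ell j}$, and the class is its first index. Given the node $z$, the $\xi_j$ are *i.i.d.* with density $\varphi_z$. The density of $\xi$ is then a polynomial in $z$, of degree at most $n+1\le M(k+1)-2$.

The divided difference weights $\lambda_z=\prod_{z'\ne z}(z-z')^{-1}$ annihilate all such polynomials, and $|\lambda_z|\le C\rho^{-k}$. Compare the uniform distribution on the nodes with the distribution having masses
$$\frac1{M(k+1)}+c\rho^k\lambda_z .$$
For small $c$, both satisfy (H1)–(H2), and they give the same law to $\xi$. Their values of $\pi_M$ differ by $c\rho^k|\sum_j\lambda_{z_{Mj}}|$.

The last sum is the divided difference, at the nodes $z_{M0},\dots,z_{Mk}$, of
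$$G(z)=\prod_{\ell<M}\prod_{j=0}^k(z-z_{\ell j})^{-1}.$$
It equals $G^{(k)}(z^*)/k!$ for some $z^*\in[z_{M0},z_{Mk}]$. All the differences $z^*-z_{\ell j}$ with $\ell<M$ lie in $(0,1)$. So all terms in Leibniz's formula have the same sign, and $|G^{(k)}(z^*)|/k!\ge1$. Hence $\mathcal M_N\ge c\rho^k\ge c\rho^{2n/M}$.

The maximum of the three lower bounds is at least one third of their sum, which completes the proof. □
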